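\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\calW}{\mathcal W}
\newcommand{\calC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\aM}{\alpha_{\mathrm M}}
\newcommand{\aI}{\alpha_{\mathrm I}}
\newcommand{\aF}{\alpha_{\mathrm F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Critical Learning Rate of a Rescorla-Wagner Social Behavior Model with Markovian Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Rescorla-Wagner model with Markovian topologies, agents average their states over a social network and form prediction errors over a second network. We ask how large a common learning rate can be if the model is to be stable for every second network. The latter may use arbitrary stochastic matrices and may be correlated with the past and future of the first. For every Markovian social network, we determine this critical rate within a factor $120$ by a scalar renewal equation. If the social network is fixed and primitive, the critical rate has the order of its inverse total variation mixing time. In that case, allowing a Markovian second network instead of a fixed or i.i.d.\ one lowers the critical rate by a factor $O(\log n)$ for $n$ agents. This order is attained by social networks of bounded degree, while the factor is bounded for reversible ones.
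\end{abstract}

\section{Introduction}

A person who revises an emotional disposition both imitates other people and corrects an error of prediction. The second mechanism is described by the Rescorla-Wagner rule \cite{RW}, on which Epstein \cite{Epstein} built a model of social behavior. Wei et al.\ \cite{Wei17,Wei18} combined the two mechanisms in a linear model with two stochastic matrices. One of them, $B$, describes social averaging. The other, $W$, specifies whose states enter the prediction error. Both may be switched by a Markov chain.

Spectral tests for mean square stability of this model are given in \cite{Wei17}. In \cite{Wei18}, which builds on \cite{BEH}, convergence to a steady state is obtained when the top Lyapunov exponent is negative. Both conditions require knowledge of $W$. This matrix records where the agents direct their attention, and it is harder to observe than their social ties. We therefore ask: \emph{given only the social network, how fast can the agents learn without putting the steady state at risk?}

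We give three answers, for agents with a common learning rate. First, for any Markovian social network, the critical rate is determined within a factor $120$ by a scalar renewal equation whose coefficients are Dobrushin coefficients (Theorem~\ref{th:main}). The factor depends neither on the number $n$ of agents nor on the Markov chain. Second, for a fixed primitive social network, the critical rate has the order of the inverse mixing time, and not of the spectral gap (Corollary~\ref{co:fixed}). Third, for such a network, Markovian switching of $W$ can lower the critical rate by a factor of order $\log n$, even compared with i.i.d.\ switching, and never by a larger order (Theorems~\ref{th:fixedW} and \ref{th:gap}).

The critical rate is a kind of stability radius \cite{HP}, and its lower bound is a small-gain estimate. Such estimates are known to be necessary for perturbations with memory \cite{DO}. Here the perturbation acts on the current state only, and stability is meant almost surely. The closest method for this setting is Millionshchikov's rotation method \cite{Mil}, which attains the central exponent in the limit of vanishing perturbations. For exponentially decaying perturbations, Izobov \cite{Izobov} has a recursion similar to ours, with a maximum in place of a sum. Our main new step, Lemma~\ref{le:relay}, treats perturbations of a fixed size with constants that do not depend on the dimension.

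On the probabilistic side, Sousi and Winkler \cite{SW} showed that the mixing time of a finite irreducible chain is equivalent to the hitting time of large moving sets. For lazy reversible chains, fixed sets suffice \cite{PS,BHP}. Our comparison of switching and fixed topologies is parallel to this, but the fixed problem is governed by a resolvent norm. In $L^2$ and continuous time, that norm determines the relaxation time up to a constant, by a theorem of D.~Wei \cite{DWei}; see \cite{EL} for recent consequences. We find that in total variation the worst-case loss has order exactly $\log n$.

\subsection{Paper outline and notations}

Section~\ref{s:pre} collects facts on stochastic matrices and resolvents. Section~\ref{s:model} states the model and defines the critical rates. The results are proved in Section~\ref{s:main}, and Section~\ref{s:con} concludes.

\textbf{Notations.} Throughout, $n\ge2$, $\one$ is the vector of ones, and $\calW$ is the set of row-stochastic $n\times n$ matrices. Probability distributions are row vectors. Logarithms are natural unless a base is shown. The maximum norm is $\|\cdot\|_\infty$, while $\|\cdot\|$ is reserved for the norm defined next.

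\section{Preliminaries}\label{s:pre}

\subsection{The space of disagreements}

Let $V=\R^n/\R\one$, with the norm $\|x\|=\max_{i,j}|x_i-x_j|$. A matrix with constant row sums acts on $V$, and $\|\cdot\|$ also denotes the induced norms of operators and functionals. For $M\in\calW$, the number $\|M\|\le1$ is the Dobrushin coefficient, that is, the largest total variation distance between two rows. We use the same norm on the complexification of $V$. Since $\|x\|=\max_\varphi\|\re(e^{\ii\varphi}x)\|$, real operators and functionals keep their norms there.

\begin{lemma}\label{le:real}
Let $\beta>0$ and $\Delta=\sum_l u_l\phi_l$, where $u_l\in V$, $\phi_l\in V^*$ and $\sum_l\|u_l\|\|\phi_l\|\le\beta$. Then $\Delta=-\beta W$ on $V$ for some $W\in\calW$.
\end{lemma}

\begin{proof}
By convexity of $\calW$, it suffices to take $\Delta=\beta u\phi$ with $\|u\|,\|\phi\|\le1$. The row vector $\phi$ has sum zero, and its positive entries add up to $\|\phi\|$. Hence $\phi=p-q$ for two probability vectors. Represent $u$ by a vector in $[0,1]^n$. Then $W=(\one-u)p+uq=\one p-u\phi$ is as required.
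\end{proof}

\subsection{Resolvent estimates}

If an operator $F$ on $V$ has its spectrum in the open unit disc, put
\[
R(F)=\max_{|z|=1}\|(z-F)^{-1}\|.
\]
The mean of $z(z-F)^{-1}$ over the circle is $I$, so $R(F)\ge1$. The following estimates are standard. The second uses Spijker's lemma \cite{Spijker}: if $g$ is a quotient of polynomials of degree at most $n$, without poles on a circle, then $\oint|g'||dz|\le2\pi n\max|g|$ on that circle.

\begin{lemma}\label{le:res}
Let $Q\ge R(F)$ and $\rho=1-1/(2Q)$.
\begin{enumerate}
\item[(1)] If $\|E\|<1/Q$, then $F+E$ has its spectrum in the open unit disc, and $R(F+E)\le Q/(1-Q\|E\|)$.
\item[(2)] $\|F^t\|\le2Q\rho^{t+1}\min\{1,n/(t+1)\}$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the maximum principle, the resolvent has norm at most $Q$ for $|z|\ge1$. The Neumann series gives (1), and also the bound $2Q$ for $|z|\ge\rho$. For unit $x$ and $\phi$, let $g(z)=\phi(z-F)^{-1}x$. On $|z|=\rho$,
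\[
2\pi\ii\,\phi F^tx=\oint z^tg\,dz=-\frac1{t+1}\oint z^{t+1}g'\,dz .
\]
Estimate the first integral directly and the second by Spijker's lemma.
\end{proof}

\section{Social Behavior Model and Its Critical Learning Rates}\label{s:model}

\subsection{Rescorla-Wagner Model With Two Topologies}

With a common learning rate $\alpha\in(0,1]$, the model of \cite{Wei18} is
\begin{equation}\label{e:model}
x(k+1)=B_kx(k)+\alpha\big(r(k)-W_kx(k)\big),
\end{equation}
where $B_k,W_k\in\calW$ and the stimulus $r(k)$ is a finite Markov chain.

The \emph{social network} is prescribed: $B_k=B^{(i_k)}$, where $(i_k)$ is a stationary irreducible finite Markov chain. An \emph{error topology} is a process $(W_k)$ in $\calW$, defined together with a copy of $(B_k)$, such that the pair $(B_k,W_k)$ is a function of the current state of some stationary irreducible finite Markov chain. Thus we consider all such instances of the model in which $(B_k)$ has the prescribed law. The common chain may carry information about future values of $B_k$, and $W_k$ need not follow the edges of $B_k$.

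Put $F_k=B_k-\alpha W_k$. By the subadditive ergodic theorem,
\[
\lambda=\inf_{k\ge1}\frac1k\,\E\log\|F_{k-1}\cdots F_0\|_\infty
\]
is the almost sure exponential growth rate of these products. The inequality $\lambda<0$ is the hypothesis under which \cite{Wei18} obtains a steady state.

If $\lambda>0$, then for Lebesgue almost every initial state, $x(k)$ almost surely diverges exponentially. Indeed, fix the topologies and stimuli. The initial states with $\|x(k)\|_\infty\le e^{\lambda k/2}$ lie in a slab of exponentially small width. The Borel-Cantelli lemma in each ball and Fubini's theorem give the claim.

Let $\lambda_V$ be the growth rate of the same products on $V$. Clearly $\lambda\ge\lambda_V$. Moreover, $|(F_kx)_1-(1-\alpha)x_1|\le2\|x\|$, so $\lambda_V<0$ implies $\lambda<0$. It therefore suffices to work on $V$.

\subsection{Critical Learning Rates}

The \emph{critical learning rate} $\aM$ of the social network is the infimum of those $\alpha\in(0,1]$ for which some error topology has $\lambda\ge0$. If there is no such $\alpha$, we put $\aM=1$. When $B_k=B$ is fixed, we define $\aI$ and $\aF$ in the same way, admitting only i.i.d.\ and only fixed error topologies, respectively. Then
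\[
\aM\le\aI\le\aF .
\]

To describe $\aM$, let $\Phi(s,t)=B_{t-1}\cdots B_s$, with $\Phi(t,t)=I$, and let $d(s,t)=\|\Phi(s,t)\|$. Define $Z_t=Z_t(\alpha)$ by $Z_0=1$ and
\begin{equation}\label{e:ren}
Z_t=d(0,t)+\alpha\sum_{s=0}^{t-1}d(s+1,t)Z_s .
\end{equation}
For $S\subseteq\{0,\dots,N-1\}$, delete the edges $\{k,k+1\}$, $k\in S$, from the path $0,1,\dots,N$. We call the remaining integer intervals $[a,b]$ the \emph{pieces} of $S$, and write $D(S)$ for the product of their coefficients $d(a,b)$. Sorting the sets by their largest element gives
\begin{equation}\label{e:sum}
Z_N=\sum_S\alpha^{|S|}D(S).
\end{equation}

In particular $Z_N\ge\alpha^N$. The sequence $\E\log Z_N$ is subadditive, because $d(a,b)\le d(a,N)d(N,b)$. Keeping only the sets that contain $N$ gives $\E\log Z_{N+1+M}\ge\log\alpha+\E\log Z_N+\E\log Z_M$. Hence $\gamma(\alpha)=\lim_N N^{-1}\E\log Z_N$ exists, and for all $N\ge1$,
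\begin{equation}\label{e:finite}
\frac{\E\log Z_N+\log\alpha}{N+1}\le\gamma(\alpha)\le\frac{\E\log Z_N}{N}.
\end{equation}
The function $\gamma$ is nondecreasing and $\gamma(1)\ge0$. We set
\[
\alpha_*=\inf\{\alpha\in(0,1]:\gamma(\alpha)\ge0\}.
\]

\begin{example}\label{ex:fixed}
Let $B_k=B$ be primitive, and put
\[
T=\sum_{t\ge0}\|B^t\|,\qquad \tau=\min\{t:\|B^t\|\le1/2\}.
\]
Then $\tau$ is a total variation mixing time, and $\tau/2\le T\le2\tau$. The series $H(u)=\sum_t\|B^t\|u^t$ converges for some $u>1$, and \eqref{e:ren} gives $\sum_tZ_tu^t=H(u)/(1-\alpha uH(u))$. Thus $\gamma(\alpha)<0$ exactly when $\alpha T<1$, and $\alpha_*=1/T$.
\end{example}

\begin{example}
Suppose that, independently at each step, the whole society meets with probability $p$. Thus $B_k=\one\one^\top/n$ with probability $p$, and $B_k=I$ otherwise. Then $Z_N=\prod_{k<N}(\|B_k\|+\alpha)$ and
\[
\gamma(\alpha)=p\log\alpha+(1-p)\log(1+\alpha).
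\]
So $\alpha_*\sim p\log(1/p)$ as $p\to0$, whereas the mean matrix has $1/T=p$. A switching network therefore cannot be replaced by its mean.
\end{example}

\section{Stability Thresholds in the Markovian Rescorla-Wagner Model}\label{s:main}

\subsection{Markovian social networks}

We begin with a deterministic problem. Fix the sequence $(B_k)$. A \emph{$\beta$-path} is a sequence in $V$ with
\[
\|x_{k+1}-B_kx_k\|\le\beta\|x_k\|.
\]
By Lemma~\ref{le:real} and the Hahn-Banach theorem, the $\beta$-paths are exactly the solutions of $x_{k+1}=(B_k-\beta W_k)x_k$ with $W_k\in\calW$. Let $G_N(\beta)$ be the largest norm on $V$ of a product $(B_{N-1}-\beta W_{N-1})\cdots(B_0-\beta W_0)$.

Let $\calC_t$ be the convex hull of the points reached at time $t$ by $\alpha$-paths that start in the unit ball at time $0$. This set is symmetric, and $G_N(\alpha)=\max_{x\in\calC_N}\|x\|$. Each step of an $\alpha$-path is given by a linear map. Therefore an $\alpha$-path that starts in $\calC_s$ lies in $\calC_t$ at each later time $t$. Put
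\[
w(L)=\tfrac12\min\{\alpha L,1\}.
\]

\begin{lemma}\label{le:transfer}
Let $s\le t$, $L=t-s+1$, $f\in\calC_s$ and $\|g\|\le1$. Then
\[
w(L)\,\|\Phi(s,t)f\|\;\Phi(s+1,t+1)g\in\calC_{t+1}.
\]
\end{lemma}

Thus an existing disagreement can be used to create any other one, at a cost that depends only on how long the two overlap.

\begin{proof}
Let $m=\|\Phi(s,t)f\|$ and $c=w(L)m/L$. Put $x_s^\pm=f$ and, for $s<k\le t+1$,
\[
x_k^\pm=\Phi(s,k)f\pm c(k-s)\Phi(s+1,k)g .
\]
For $s\le k\le t$ we have $\|x_k^\pm\|\ge m-cL\ge m/2$ and $\|x_{k+1}^\pm-B_kx_k^\pm\|\le c\le\alpha m/2$. So both sequences are $\alpha$-paths. By symmetry and convexity, $(x_{t+1}^+-x_{t+1}^-)/2\in\calC_{t+1}$.
\end{proof}

\begin{lemma}\label{le:relay}
For every sequence $(B_k)$ in $\calW$, every $\alpha\in(0,1]$ and every $N$,
\[
\tfrac1{100}\,e^{-80\alpha N}Z_N(\alpha)^4\le G_N(\alpha)\le Z_N(\alpha).
\]
\end{lemma}

The difficulty is that the terms of \eqref{e:sum} need not be realized by a common path. We use two sets $S$ and $S'$ at once, and cross each deleted edge of one set along a piece of the other.

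\begin{proof}
For the upper bound, expand the product and use \eqref{e:sum}.

For the lower bound, fix $S,S'\subseteq\{0,\dots,N-1\}$. Write $S\cup S'=\{u_1<\dots<u_q\}$, $u_0=-1$ and $L_j=u_j-u_{j-1}$. Put $w_j=w(1)$ if $u_j\in S\cap S'$, and $w_j=w(L_j)$ otherwise. We claim that
\begin{equation}\label{e:pair}
G_N(\alpha)\ge D(S)D(S')\prod_{j=1}^q w_j .
\end{equation}

For each piece $J=[a,b]$ of $S$ or $S'$, choose a unit vector $f$ with $\|\Phi(a,b)f\|=d(a,b)$. Put $f_k^J=\Phi(a,k)f$ for $k\in J$, so that $\|f_k^J\|\le1$. Say that $J$ is \emph{carried} at time $k$ with amplitude $c\ge0$ if $cf_k^J\in\calC_k$. This property persists until the end of $J$. The first piece of $S$ is carried at time $0$ with amplitude $1$.

Suppose that $J=[a,b]$ is carried at time $u_{j-1}+1$ with amplitude $c$, where $j\le q$. Then $b\ge u_j$, and there are three cases.
\begin{itemize}
\item If $b>u_j$, we keep $J$.
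\item If $b=u_j$ lies in only one of the two sets, the other has a piece $J'\supseteq[u_{j-1}+1,u_j+1]$. Take $s=u_{j-1}+1$ and $t=u_j$.
\item If $b=u_j$ lies in both sets, let $J'$ be the piece of $S$ that starts at $u_j+1$. Take $s=t=u_j$.
\end{itemize}
In the last two cases, apply Lemma~\ref{le:transfer} to $cf_s^J$ and $f_{s+1}^{J'}$. It shows that $J'$ is carried at time $u_j+1$ with amplitude $c\,d(a,b)w_j$.

The last piece carried ends at $N$, where it contributes its own coefficient $d(a,N)$ to the norm. No piece is used twice, since the right endpoints increase. All unused factors in \eqref{e:pair} are at most $1$, so the claim follows.

Since $D(S)D(S')\le1$, we obtain from \eqref{e:sum} and \eqref{e:pair}
\[
Z_N^2\le\sum_{S,S'}\alpha^{|S|+|S'|}\sqrt{D(S)D(S')}\le G_N(\alpha)^{1/2}\,Y,
\]
where $Y=\sum_{S,S'}\alpha^{|S|+|S'|}\prod_jw_j^{-1/2}$. Each $u_j$ belongs to $S$, to $S'$, or to both. Hence
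\[
Y=\sum_{q\ge0}\ \sum_{L_1+\dots+L_q\le N}\ \prod_{j=1}^qh(L_j),
\]
where
\begin{align*}
h(L)&=2\alpha\,w(L)^{-1/2}+\alpha^2w(1)^{-1/2}\\
&\le\sqrt2\,\big(3\alpha+2\sqrt{\alpha/L}\,\big).
\end{align*}
Comparison with an integral gives
\[
\sum_{L\ge1}h(L)e^{-40\alpha L}\le\sqrt2\Big(\frac3{40}+2\sqrt{\frac\pi{40}}\Big)<0.9 .
\]
Thus $Y\le e^{40\alpha N}\sum_q0.9^q=10e^{40\alpha N}$, which proves the lower bound.
\end{proof}

\begin{theorem}\label{th:main}
Let the social network be driven by a stationary irreducible finite Markov chain $(i_k)$. Then
\[
\alpha_*\le\aM\le120\,\alpha_* .
\]
More precisely:
\begin{enumerate}
\item[(1)] if $0<\alpha<\alpha_*$, every error topology has $\lambda<0$;
\item[(2)] if $120\alpha_*<\alpha\le1$, some error topology has $\lambda>0$. Its driving chain can be taken aperiodic if $(i_k)$ is aperiodic.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:main} replaces a worst case over Lyapunov exponents of $n\times n$ matrices by the scalar equation \eqref{e:ren}. The growth rate of that equation can be approximated, with explicit error, by \eqref{e:finite}.

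\begin{proof}
The upper bound in Lemma~\ref{le:relay} gives $\lambda_V\le\gamma(\alpha)$, and hence (1).

For (2), denote the learning rate by $\beta$ and put $\alpha=\beta/120>\alpha_*$. Then $\E\log Z_N(\alpha)\ge0$ for all $N$, by \eqref{e:finite}.

\emph{Step 1: growth on long blocks.} If $(x_k)$ is an $\alpha$-path, then $(e^{81\alpha k}x_k)$ is a $\beta$-path. This is because $\|B_k\|\le1$ and, for $\alpha\le1/120$,
\[
e^{81\alpha}(1+\alpha)-1\le e^{82\alpha}-1\le120\alpha .
\]
Lemma~\ref{le:relay} now gives $G_N(\beta)>0$ and
\begin{equation}\label{e:growth}
\E\log G_N(\beta)\ge\alpha N-\log100 .
\end{equation}

\emph{Step 2: joining blocks at bounded cost.} We use a random perturbation, a familiar device for this purpose (see, e.g., \cite{AFGQ}). Let $U$ be uniform on the convex body $\calW$. For unit $x\in V$ and $\phi\in V^*$, the function $\phi(B^{(i)}-\beta U)x$ is affine in $U$. By Lemma~\ref{le:real}, its range has length at least $2\beta$. Its gradient is therefore bounded below, and it has a density bounded in terms of $n$ and $\beta$ only.

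Let $\calW^\circ$ consist of those $U\in\calW$ for which every $B^{(i)}-\beta U$ is invertible on $V$. By Lemma~\ref{le:real}, the image of $\calW$ is a neighborhood of $0$ among operators on $V$. So the relevant determinants are nonzero polynomials in $U$, and $\calW^\circ$ has full measure. Choose a compact $\mathcal K\subset\calW^\circ$ of probability at least $1/2$, and let $\nu$ be the law of $U$ conditioned on $\mathcal K$. Conditioning at most doubles the density bound. Hence there is $C_0=C_0(n,\beta)$ such that
\begin{equation}\label{e:glue}
\int\log\|M(B^{(i)}-\beta U)x\|\,d\nu(U)\ge\log\|M\|-C_0
\end{equation}
for all $i$, all unit $x$ and all nonzero operators $M$ on $V$. To see this, take a unit functional $\psi$ with $\|\psi M\|=\|M\|$, and use the density bound for $\phi=\psi M/\|M\|$.

\emph{Step 3: a finite Markov chain.} Fix $N$ with $\alpha N-\log100\ge C_0+3$. Consider the words $\omega=(i_0,\dots,i_{L-1})$ of positive probability with $L\in\{N+1,N+2\}$. Since $\calW^\circ$ is dense, we can choose $W_1^\omega,\dots,W_{L-1}^\omega\in\calW^\circ$ so that, for
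\[
M_\omega=(B^{(i_{L-1})}-\beta W_{L-1}^\omega)\cdots(B^{(i_1)}-\beta W_1^\omega),
\]
the number $\log\|M_\omega\|$ is within $1$ of its maximum over all choices in $\calW$. By \eqref{e:growth}, $\E\log\|M_\omega\|\ge C_0+2$ for each of the two lengths.

There are finitely many $M_\omega$, all invertible. For these, the integrand in \eqref{e:glue} is uniformly continuous in $U\in\mathcal K$ and unit $x$. We may therefore replace $\nu$ by a finitely supported law $\nu'$ on $\mathcal K$, at the cost of replacing $C_0$ by $C_0+1$.

Divide time into blocks with i.i.d.\ lengths, uniform on $\{N+1,N+2\}$ and independent of $(i_k)$. In a block with word $\omega$, use a fresh independent sample of $\nu'$ at the first step, and then $W_1^\omega,\dots,W_{L-1}^\omega$. The word, the sample and the position within the block together form a finite Markov chain, which determines $(B_k,W_k)$.

Let $\Pi$ be the transition matrix of $(i_k)$. The first letters of successive blocks have transition matrix $\Pi^{N+1}(I+\Pi)/2$, which is primitive. So the new chain is irreducible. If $\Pi$ is aperiodic, the two block lengths yield return times that differ by one, and the new chain is aperiodic too. Its stationary version is obtained by taking the renewal process of blocks stationary, which does not change the law of $(i_k)$. We have thus defined an error topology.

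Condition on the event, of positive probability, that a block starts at time $0$. Fix a unit vector $x_0$, and let $t_m$ be the end of the $m$th block. The sample used in a block is independent of the word and the entering vector, taken together. By \eqref{e:glue} for $\nu'$, each block increases $\E\log\|x_k\|$ by at least $1$. Thus $\E\log\|x_{t_m}\|\ge m$. The variables $m^{-1}\log\|x_{t_m}\|$ are bounded above, and $t_m/m\to N+3/2$. Fatou's lemma gives $(N+3/2)\lambda_V\ge1$, so $\lambda>0$.
\end{proof}

\begin{remark}
With $G_N$ defined through paths, Lemmas~\ref{le:transfer} and \ref{le:relay} use only that the $B_k$ are contractions. They hold with the same constants in every finite-dimensional normed space.
\end{remark}

\subsection{Fixed social networks}

From now on $B_k=B$ is primitive, $\mu$ is its stationary distribution, and $T$, $\tau$ and $H$ are as in Example~\ref{ex:fixed}. That example and Theorem~\ref{th:main} give the following.

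\begin{corollary}\label{co:fixed}
For a fixed primitive social network, $1/T\le\aM\le120/T$. In particular, $1/(2\tau)\le\aM\le240/\tau$.
\end{corollary}

\begin{remark}
Suppose that $n>2$ and that $B$ is doubly stochastic with at most $D\ge2$ nonzero entries in each row. Then $\|B^t\|\ge1-D^t/n$, so $\aM\le240/\log_D(n/2)$. Hence no positive learning rate is safe for arbitrarily large societies of this kind. For lazy walks on regular expanders of fixed degree, $\aM$ has order $1/\log n$, although the spectral gap is bounded below.
\end{remark}

The model of \cite{Wei18} allows a diagonal matrix $A$ of individual learning rates in place of $\alpha$. The safe range keeps its order in that case.

\begin{proposition}\label{pr:het}
Let $B$ be primitive, and let $A=\operatorname{diag}(a)$ with $a\ge0$ and $0<\max_ia_i<1/(2T)$. Then the products of the matrices $B-AW_k$ tend to zero exponentially, uniformly over all sequences $(W_k)$ in $\calW$.
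\end{proposition}

Under this condition the steady state is bounded. It then has the finite mean that is needed for the ergodic averages studied in \cite{Wei18}.

\begin{proof}
Let $x_{k+1}=(B-AW_k)x_k$ in $\R^n$. Put $m_k=|\mu x_k|$, $o_k=\|x_k\|$, $\bar a=\mu a>0$ and $\hat a=\max_ia_i$. The entries of $W_kx_k$ are within $o_k$ of $\mu x_k$, so
\[
m_{k+1}\le(1-\bar a)m_k+\bar ao_k .
\]
The smallest interval containing $0$ and all entries of $x_k$ has length at most $m_k+o_k$. Hence $\|AW_kx_k\|\le\hat a(m_k+o_k)$. The sums $X=\sum_{k\le N}u^km_k$ and $Y=\sum_{k\le N}u^ko_k$ therefore satisfy
\begin{align*}
X&\le m_0+u(1-\bar a)X+u\bar aY,\\
Y&\le H(u)o_0+\hat a\,uH(u)(X+Y).
\end{align*}
At $u=1$, eliminating $X$ leaves the coefficient $2\hat aT<1$ in front of $Y$ on the right. By continuity, for some $u>1$ both sums are bounded by a multiple of $m_0+o_0$, uniformly in $N$ and $(W_k)$.
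\end{proof}

\subsection{Effect of switching the error topology}

We now compare $\aM$ with $\aI$ and $\aF$. Write $R=R(B)$.

\begin{theorem}\label{th:fixedW}
For a fixed primitive social network,
\[
1/R\le\aF\le10/R,\qquad \aF\le30\log(2n)\,\aM .
\]
If $B$ is also reversible, then $\aF\le420\,\aM$.
\end{theorem}

So for reversible networks the three critical rates have the same order, and in general they differ by at most a logarithmic factor.

\begin{proof}
Lemma~\ref{le:res}(1) gives $\aF\ge1/R$. For the upper bound we may assume $\varepsilon=1/R\le1/10$. Choose $z=e^{\ii\theta}$ and a complex $x$ with $\|x\|=1$ such that $y=(z-B)x$ has norm $\varepsilon$. Let $\delta$ be the distance from $\theta$ to $\pi\mathbb Z$. We construct a real $\Delta$ satisfying Lemma~\ref{le:real} with $\beta=10\varepsilon$, such that $B+\Delta$ has an eigenvalue of modulus one.

Suppose first that $\delta\le8\varepsilon$. Then $\|(\sigma-B)x\|\le9\varepsilon$ for some $\sigma\in\{1,-1\}$. After multiplying $x$ by a phase, $v=\re x$ has norm one. Take $\Delta$ of rank one and norm at most $9\varepsilon$ with $\Delta v=(\sigma-B)v$.

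Suppose next that $\delta>8\varepsilon$, and let $p(\varphi)=\|\re(e^{\ii\varphi}x)\|$. This function has period $\pi$, and $p(\varphi)\ge|\cos(\varphi-\varphi_0)|$ for some $\varphi_0$. Since $zx=Bx+y$ and $\|B\|\le1$, we have
\[
p(\varphi+\theta)\le p(\varphi)+\varepsilon .
\]
From any $\varphi$, at most $\pi/\delta+1/2\le4/\delta$ steps of size $\theta$ lead to within $\delta/2\le\pi/4$ of $\varphi_0$, modulo $\pi$. Hence $p\ge1/\sqrt2-1/2>1/5$ everywhere. By the Hahn-Banach theorem, there are functionals $\phi_1,\phi_2$ of norm at most $5$ that are dual to the pair $\re x,\im x$. Then $\Delta=(\re y)\phi_1+(\im y)\phi_2$ satisfies $(B+\Delta)x=zx$. This proves $\aF\le10/R$.

Next apply Lemma~\ref{le:res}(2) with $Q=R$, and put $a=2R\log(2n)\ge2R$. The terms of $T$ with $t+1<a$ add up to at most $a$. The others add up to at most $n\rho^a/(1-\rho)\le R$. Thus
\begin{equation}\label{e:TR}
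T\le3R\log(2n),
\end{equation}
and $\aF\le10/R\le30\log(2n)/T\le30\log(2n)\aM$.

For reversible $B$ we follow the argument of Basu, Hermon and Peres \cite{BHP}. It rests on Starr's inequality \cite[Theorem~2.3]{BHP}, which states that $\sup_{k\ge0}|B^{2k}f|$ has $L^2(\mu)$ norm at most twice that of $f$.

Let $\|f\|\le1$ and $\mu f=0$, so that $\|f\|_\infty\le1$ and $\mu(f^2)\le1/4$. The eigenvalues of $B$ on $V$ have modulus at most $1-1/R$. Put $s=\lceil3R\rceil$ and $f^*=\sup_{k\ge s}|B^kf|$. Starr's inequality for $B^sf$ and $B^{s+1}f$ gives $\mu((f^*)^2)\le2e^{-6}$. So the set $\Gamma=\{f^*\le1/8\}$ has $\mu(\Gamma)\ge1-128e^{-6}>1/2$.

The equation $(I-B)v=\one_\Gamma-\mu(\Gamma)\one$ has a solution with $\|v\|\le R$, and $Bv=v+\mu(\Gamma)$ outside $\Gamma$. By optional stopping, the chain with matrix $B$ hits $\Gamma$ in expected time at most $2R$ from every state. It thus hits $\Gamma$ by time $16R$ with probability at least $7/8$. For $t=s+\lceil16R\rceil\le21R$, the strong Markov property gives $\|B^tf\|_\infty\le1/4$. Hence $\tau\le21R$, $T\le42R$ and $\aF\le420/T\le420\aM$.
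\end{proof}

\begin{theorem}\label{th:gap}
There are absolute constants $c,C>0$ such that, for arbitrarily large $n$, some fixed primitive social network satisfies
\[
\aM\le\frac Cn,\qquad \aI\ge\frac{c\log n}n .
\]
Its matrix $B$ is doubly stochastic, has $B_{ii}=1/2$, and has at most three nonzero entries in each row and column.
\end{theorem}

The logarithm in Theorem~\ref{th:fixedW} is therefore necessary. Moreover, randomness of the error topology is not enough to produce it in these networks: the memory of the Markov chain is needed.

The construction is a finite analogue of the Wiener-Pitt phenomenon \cite{WP}, in which a measure has a small Fourier transform although its convolution powers stay singular. It uses the known facts that logarithmically many random points have small Fourier coefficients \cite{AR} and few distinct short sums \cite{Hil}.

\begin{proof}
Let $m$ be large, and choose $K=2^h$ with
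\[
200\log(63m)<K\le400\log(63m).
\]

\emph{Step 1: lengths.} We choose $\ell_j\in\{m+1,\dots,2m\}$, for $j\in\{0,1\}^h$, so that $\chi(\theta)=K^{-1}\sum_je^{-\ii\theta\ell_j}$ satisfies
\begin{equation}\label{e:chi}
|1-\chi(\theta)|\ge\tfrac1{30}\min\{m|\theta|,3\},\qquad|\theta|\le\pi .
\end{equation}
By symmetry, let $\theta>0$. If $m\theta\le3$, any choice works. Indeed, the numbers $1-e^{-\ii\theta\ell_j}$ have modulus $2\sin(\theta\ell_j/2)\ge m\theta\sin(3)/3$. Their arguments lie in an interval of length $3/2$, and $\cos(3/4)\sin(3)/3>1/30$.

For the remaining $\theta$, take the $\ell_j$ independent and uniform. On $[3/m,\pi]$,
\[
|\E e^{-\ii\theta\ell_j}|\le\frac1{m\sin(\theta/2)}\le0.7 .
\]
By Hoeffding's inequality, $\re\chi(\theta)>0.8$ has probability at most $e^{-K/200}<1/(63m)$. Take a $1/(20m)$-net of this interval with at most $63m$ points. Some choice of lengths has $\re\chi\le0.8$ on the net. Since $\chi$ is $2m$-Lipschitz, $\re\chi\le0.9$ on the whole interval, which gives \eqref{e:chi}.

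\emph{Step 2: the network.} The agents are the pairs $(j,s)$ with $0\le s<\ell_j$. We call $j$ the label and $s$ the level. Thus $Km<n\le2Km$, and $n$ has order $m\log m$.

Define a chain $(X_k)$ with matrix $P$ as follows. From $(j,s)$ with $s<h$, it replaces bit $s+1$ of $j$ by a fair bit and moves to level $s+1$. From $(j,s)$ with $s\ge h$, it moves to $(j,s+1\bmod\ell_j)$. The matrix $P$ is irreducible and doubly stochastic, with zero diagonal and at most two nonzero entries in each row and column. Put $B=(I+P)/2$.

Let $\nu$ be the uniform law on level $h$, and let $\sigma$ be $h$ plus the hitting time of level $0$. From any state, $\sigma\le3m$, and $X_\sigma$ has law $\nu$ and is independent of $\sigma$. From $(j,h)$ we have $\sigma=\ell_j$. We call the excursion from level $h$ back to level $h$ a tour.

\emph{Step 3: the resolvent is small.} Let $z=e^{\ii\theta}\ne1$ with $|\theta|\le\pi$. Let $x\in\mathbb C^n$ satisfy $\nu x=0$, and suppose that $y=(z-P)x$ has $\|y\|\le1$. Write $y=b\one+y'$ with $\|y'\|_\infty\le1$. The process
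\[
z^{-t}x(X_t)+\sum_{k<t}z^{-k-1}y(X_k)
\]
is a martingale, and $\E_v[z^{-\sigma}x(X_\sigma)]=0$ for every starting state $v$. Hence
\[
x(v)=b\,\frac{1-\E_vz^{-\sigma}}{z-1}+\E_v\sum_{k<\sigma}z^{-k-1}y'(X_k).
\]
Averaging over $\nu$ gives $|b|\,|1-\chi(\theta)|\le2m|z-1|$. By \eqref{e:chi},
\[
|x(v)|\le\frac{2m\min\{3m|\theta|,2\}}{|1-\chi(\theta)|}+3m\le183m .
\]
Thus $\|x\|\le366m\|(z-P)x\|$ on the complexification of $V$. By continuity this also holds at $z=1$, so $R(P)\le366m$. Now $(z-B)^{-1}=2(2z-1-P)^{-1}$ and $|2z-1|\ge1$. The maximum principle gives
\[
R\le Q:=732m .
\]

\emph{Step 4: mixing is slow.} Let $k=\lfloor\kappa\log m\rfloor$ and $t=km$. For a small absolute $\kappa>0$ and all large $m$,
\[
\binom{K+k}k\le\Big(\frac{e(K+k)}k\Big)^k\le m^{1/4}.
\]
Start from $\nu$, and fix an integer $0\le\xi\le t$. By time $\xi$, at most $k$ tours are complete, so their total duration takes at most $m^{1/4}$ values. This duration and the current label determine $X_\xi$, unless its level is below $h$. Hence $\nu P^\xi$ is supported on at most $K(m^{1/4}+h)$ agents.

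We have $B^t=\E P^\xi$, where $\xi$ is binomial with parameters $t$ and $1/2$. By Chebyshev's inequality, $|\xi-t/2|\le2\sqrt t$ with probability at least $15/16$. So $\nu B^t$ gives mass at least $15/16$ to a set of at most
\[
(4\sqrt t+1)K(m^{1/4}+h)=o(n)
\]
agents. Since $\mu$ is uniform, $\|B^t\|>1/2$ for large $m$. Corollary~\ref{co:fixed} gives $\aM\le240/(km)\le C/n$.

\emph{Step 5: independent topologies are stable.} Let $\alpha\le1/(16Q)$, let the $W_k$ be i.i.d., and put $\bar F=\E F_k$. Lemma~\ref{le:res} gives $R(\bar F)\le2Q$ and then $\|\bar F^t\|\le4Qe^{-t/(4Q)}$ for all $t$. Now fix $t=\lceil4Q\log(16Q)\rceil$, so that $\|\bar F^t\|\le1/4$.

For a unit vector $x_0$ and $x_{k+1}=F_kx_k$,
\[
x_t-\bar F^tx_0=\sum_{k<t}\bar F^{\,t-1-k}(F_k-\bar F)x_k .
\]
The summands are martingale differences of norm at most $2\alpha e^{\alpha t}$. The norm of the sum is the maximum of at most $n^2$ coordinate differences. By the Azuma-Hoeffding bound, each of them is sub-Gaussian with variance parameter $4\alpha^2e^{2\alpha t}t$. Hence
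\[
\E\|x_t-\bar F^tx_0\|\le4\alpha e^{\alpha t}\sqrt{t\log n}=O(m^{-1/4}\log m),
\]
where we used $e^{\alpha t}\le e(16Q)^{1/4}$.

For large $m$ it follows that $\E\|x_t\|\le1/2$, uniformly in $x_0$ and in the law of $W_k$. By independence, $\E\|x_{qt}\|\le2^{-q}$ for all $q$. Applying this to a basis of $V$ gives $\lambda_V<0$. Therefore $\aI\ge1/(16Q)\ge c(\log n)/n$.
\end{proof}

\begin{remark}
Steps 3 and 4 show that \eqref{e:TR} is sharp up to a constant. Thus the largest value of $T/R$ over primitive matrices of size at most $n$ has order $\log n$.
\end{remark}

\section{Conclusion}\label{s:con}

We determined, within a factor $120$, the largest common learning rate below which a given Markovian social network is stable for every error topology. For a fixed primitive network it has the order of the inverse mixing time. For such a network, Markovian switching of the error topology lowers the rate by at most a logarithmic factor. This factor can occur, but not under reversibility.

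The numerical constants have not been optimized. Two questions remain open. Our destabilizing topologies may use any pair of agents and, when the social network switches, may anticipate it; we do not know the critical rate when either is forbidden. We also do not know whether Proposition~\ref{pr:het}, on unequal learning rates, extends to switching social networks.

\end{document}
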